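# THE COST OF A BLACK-BOX OPTIMIZATION METHOD AND THE DIMENSION OF ITS SET OF ACCUMULATION POINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical convergence theorems of mathematical programming assert that the accumulation points of a method are stationary. We determine how large the set of these points must be allowed to be, given the speed of the method. The methods considered are all those that learn the objective only through local evaluations. The objectives are the functions on $E^n$ whose derivative of order $s-1\ge1$ is 1-Lipschitz and whose initial level set lies in a given cube.

Suppose that a gradient of norm at most $\varepsilon$ must be reached in $O(\varepsilon^{-a})$ evaluations, where $a\ge s/(s-1)$, and put $\gamma=n-sa$. If $\gamma>1$, the least topological dimension that can be guaranteed for the set of accumulation points is $\lceil\gamma\rceil-1$. The least Hausdorff dimension is then $\gamma$ for randomized methods and $n$ for deterministic methods. Indeed, each such deterministic method accumulates, for some objective, on all but an arbitrarily small fraction of the cube. If $\gamma\le1$, the iterates can be made to converge. At the speed of the gradient method ($s=a=2$), and for $n\ge6$, the three dimensions are $n-5$, $n-4$ and $n$.

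## 1. Accumulation Points and the Cost of a Method

Zangwill [1] and Meyer [2] gave general conditions under which every accumulation point of an iterative method is stationary. Meyer showed that this property survives approximate solution of the subproblems, and he also considered composites of several algorithms. These theorems leave open how many accumulation points there are.

For analytic or semi-algebraic data, the bounded sequences produced by many descent methods have only one [3, 4, 5]. For data that are merely smooth, particular methods are known to accumulate along a curve; see [3] and the recent examples of Besançon and Le [6]. Such examples do not tell us whether a better method would avoid this behavior, or how much worse the behavior can be. Complexity theory does treat all methods at once [7, 8, 9, 10, 11], but it asks when a small gradient is first found, not where the iterates accumulate. We will show that the two questions are tied together by exact relations.

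Fix integers $n\ge2$ and $s\ge2$, and let $Q=(-1,1)^n$. Let $\mathcal F$ be the class of functions $\varphi:E^n\to E^1$ such that $\varphi^{(s-1)}$ exists and is Lipschitz with constant 1, and $\varphi(z)>\varphi(0)$ for $z\notin Q$. The set $X$ of global minimizers of such a function is a non-empty compact subset of $Q$. We write $\varphi^*$ for the minimum value.

A *method* is a rule which, at each time $i=1,2,\dots$, names an iterate $y_i$ and an evaluation point $z_i$, and then receives the germ of $\varphi$ at $z_i$. The germ includes the value and all derivatives that exist there. Both points may depend in any way on the earlier answers. A *randomized* method may also use a random seed, on which the points depend measurably for each objective. Methods may be randomized unless they are called deterministic.

Let $\Lambda$ be the set of accumulation points of $\{y_i\}$, and let
$$N(\varepsilon)=\min\{i : |\varphi'(y_i)|\le\varepsilon\}.$$
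A method is *valid* if, for every $\varphi\in\mathcal F$, almost surely the iterates are bounded and every point of $\Lambda$ is stationary. It has *cost* $O(T)$ if, for every $\varphi\in\mathcal F$, almost surely $N(\varepsilon)=O(T(\varepsilon))$ as $\varepsilon\to0$. The implied constant may depend on $\varphi$ and on the seed.

A compact set has *positive $\gamma$-capacity* if it carries a non-zero measure $\mu$ whose energy
$$I_\gamma(\mu)=\iint|y-z|^{-\gamma}\,d\mu(y)\,d\mu(z)$$
is finite. By Frostman's theorem [12, Chapter 8], the Hausdorff dimension of the set is then at least $\gamma$, and otherwise it is at most $\gamma$.

In the next two theorems $k$ is an integer with $1\le k\le n-1$, and $1<\gamma<n$.

**THEOREM 1.1:** Let a method have cost $O(T)$. In each of the following cases there is a function $\varphi\in\mathcal F$ whose only stationary points are its global minimizers, for which $X\subset\Lambda$ almost surely, and for which $X$ is as stated.

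(a) If $T(\varepsilon)=o(\varepsilon^{-(n-k)/s})$, then $X$ contains a $k$-dimensional disc.

(b) If $T(\varepsilon)=o(\varepsilon^{-(n-\gamma)/s})$, then $X$ has positive $\gamma$-capacity.

(c) If the method is deterministic, $T(\varepsilon)=o(\varepsilon^{-(n-1)/s})$, and $\eta\in(0,1)$ is given, then $\operatorname{vol}X\ge(1-\eta)\operatorname{vol}Q$.

Each of these three rates can be attained, provided that it is no faster than the rate $\varepsilon^{-s/(s-1)}$ of local descent. Put
$$T_b(\varepsilon)=\varepsilon^{-b/s}+\varepsilon^{-s/(s-1)}.$$

**THEOREM 1.2:** There are valid methods of the following kinds, each using only values and derivatives of order less than $s$.

(a) A deterministic method of cost $O(T_{n-k})$ such that, for every $\varphi\in\mathcal F$, the topological dimension of $\Lambda$ is at most $k-1$.

(b) A randomized method of cost $O(T_{n-\gamma})$ such that, for every $\varphi\in\mathcal F$, the set $\Lambda$ almost surely has zero $\gamma$-capacity.

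(c) A deterministic method of cost $O(T_{n-1})$ such that, for every $\varphi\in\mathcal F$, the set $\Lambda$ is a single point.

These theorems are proved in sections 2 and 3. By the *worst-case dimension* of a method we mean the least $d$ such that, for every $\varphi\in\mathcal F$, the dimension of $\Lambda$ is almost surely at most $d$.

**COROLLARY 1.3:** Let $a\ge s/(s-1)$ and $\gamma=n-sa$. If $\gamma\le1$, some valid deterministic method of cost $O(\varepsilon^{-a})$ always converges. If $\gamma>1$, the least worst-case dimension among valid methods of cost $O(\varepsilon^{-a})$ is as follows.

| | deterministic | randomized |
|---|---|---|
| topological dimension | $\lceil\gamma\rceil-1$ | $\lceil\gamma\rceil-1$ |
| Hausdorff dimension | $n$ | $\gamma$ |

PROOF: The first assertion follows from theorem 1.2(c). For the first row, apply theorem 1.1(a) with $k=\lceil\gamma\rceil-1$ and theorem 1.2(a) with $k=\lceil\gamma\rceil$. The entry $n$ follows from theorem 1.1(c), since $a<(n-1)/s$. The entry $\gamma$ follows from theorem 1.2(b), together with theorem 1.1(b) applied to each exponent in $(1,\gamma)$. ∎

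Thus a randomized method can trade speed for Hausdorff dimension continuously. For a deterministic method the exponent needed to make $\Lambda$ a null set is, in this range, the same as that needed to make it a point. We know of no earlier published bound relating the cost of an arbitrary method to the dimension or volume of $\Lambda$.

Several devices in the proofs have precedents. Assembling one hard function from a sequence of hard instances is standard in asymptotic complexity [13]; see also Hinder and Jiang [14]. Kornowski and Shamir [15] use a hidden channel in a lower bound for nonsmooth problems. Searching hyperplanes in order to confine a descent path is the trapping idea of Bubeck and Mikulincer [9], with which Hollender and Zampetakis [10] find one approximate Kuhn-Tucker point on a cube in $O(\varepsilon^{-(n-1)/2})$ evaluations. The use of random trees to detect dimension and capacity goes back to Hawkes [16] and Lyons [17].

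## 2. Problems with Many Accumulation Points

The idea of the construction is as follows. A flat minimum is tilted, with slope of order $\varepsilon$, toward a chosen point. It is then made flat again along a family of rays from that point, thickened to width of order $\varepsilon^{1/s}$. If the method cannot afford to discover the rays, it must visit the chosen point in order to find a small gradient in time. The process is then repeated inside the new flat set.

Throughout, "smooth" means $C^\infty$, and $\|g\|=\max_{0\le i\le s}\sup|g^{(i)}|$. We write $\Sigma$ for the unit sphere, $B(q,\rho)$ for a closed ball, $A_t$ for the closed $t$-neighborhood of a set $A$, and $Z(f)$ for the zero set of $f$. In case (a) of theorem 1.1, let $D$ be the closed unit ball of $E^k\times\{0\}$. In cases (b) and (c), let $D$ be the closed unit ball of $E^n$.

A triple $(f,\Phi,p)$ is *admissible* if

(1) $f\ge0$ is smooth, $Z(f)$ is compact, and $|f'|$ is bounded away from zero outside every neighborhood of $Z(f)$;

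(2) $\Phi$ is a smooth diffeomorphism of $E^n$, $p\in D$, and $\Phi(D)\subset\operatorname{int}Z(f)$;

(3) $(f\circ\Phi)'(x)(x-p)\ge0$ for all $x$ in a neighborhood of $\Phi^{-1}(Z(f))$.

One step of the construction is contained in the following lemma. The measure $\nu$ records the directions, as seen from $p^*$, in which the method looks.

**LEMMA 2.1:** Let a method and an admissible triple be given, together with an open set $U\supset Z(f)$, a point $q\in D$, and numbers $\delta,\rho\in(0,1)$ such that $\Phi(D_{2\rho})\subset\operatorname{int}Z(f)$. Then there are constants $c,w_0>0$ with the following property.

For each $w\in(0,w_0)$ and each integer $K\ge1$, there are a point $p^*\in B(q,\rho/2)$ and a measure $\nu$ on $\Sigma$ of mass at most $2K$. If the method is deterministic, $\nu$ is carried by at most $2K$ points. To every non-empty compact $\Theta\subset\Sigma$ there corresponds a function $f^*$ satisfying (1) and the following.

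(i) The difference $f^*-f$ has compact support in $U$, and $\|f^*-f\|\le\delta$.

(ii) Let $A=D_\rho\cap\{p^*+t\theta : t\ge0,\ \theta\in\Theta\}$. Then $\Phi(A)\subset\operatorname{int}Z(f^*)$ and $Z(f^*)\subset\Phi(D_{2\rho})$, and (3) holds for $(f^*,\Phi,p^*)$.

(iii) There is an open set $U^*\supset Z(f^*)$ such that, when the method is applied to $f^*$, the following event has probability at least $1-\delta-\nu(\Theta_{3w})$. None of the points $y_i,z_i$ with $i\le K$ lies in $U^*$, and every $y_i$ with $i\le K$ and $|(f^*)'(y_i)|\le cw^s$ lies in $\Phi(B(q,\rho))$.

PROOF: See Appendix.

In cases (b) and (c) the set $A$ is far from convex. A change of coordinates will allow us to continue.

**LEMMA 2.2:** Let $A$ be compact, star-shaped about $p^*$, and contained in an open set $O$. There is a smooth diffeomorphism $\Psi$ of $E^n$ which maps each ray from $0$ onto a ray from $p^*$, with $\Psi(0)=p^*$ and $A\subset\Psi(B(0,1))\subset O$.

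PROOF: Call $t>0$ suitable for $\theta\in\Sigma$ if $p^*+t\theta\notin A$ and the segment from $p^*$ to $p^*+t\theta$ lies in $O$. The suitable numbers form a non-empty interval, and each remains suitable for nearby $\theta$. A partition of unity therefore gives a smooth function $\sigma$ such that $\sigma(\theta)$ is suitable for every $\theta$.

Let $m=\min\sigma>0$. Choose a smooth non-decreasing function $\beta$ which vanishes near $0$ and has $\beta(1)=1$. Then
$$\Psi(t\theta)=p^*+\big[mt+(\sigma(\theta)-m)\beta(t)\big]\theta$$
is affine near $0$, has radial derivative at least $m$, and has the required properties. ∎

**PROOF OF THEOREM 1.1:** Let $b$ be $n-k$, $n-\gamma$ or $n-1$, according to the case. Replace $T$ by $(\max\{T,1\}\,\varepsilon^{-b/s})^{1/2}$. Then $T\to\infty$ and $T=o(\varepsilon^{-b/s})$. Moreover, for each $\varphi\in\mathcal F$, almost surely $N(\varepsilon)\le T(\varepsilon)$ for all small $\varepsilon$.

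*The first triple.* Choose $\kappa\in(0,1/4)$ and put $A^0=[-1+2\kappa,1-2\kappa]^n$. In case (c), take $\kappa$ so small that $\operatorname{vol}A^0>(1-\eta)\operatorname{vol}Q$. Mollify the distance to $[-1+\kappa,1-\kappa]^n$ with radius $\kappa/2$, and multiply by a small constant. This gives a convex function $f_1$ satisfying (1), with $|f_1^{(s)}|\le1/2$, which vanishes near $A^0$ and has a positive infimum outside $Q$.

Put $p_1=0$. In case (a) let $\Phi_1(x)=x/2$. In the other cases obtain $\Phi_1$ from lemma 2.2, applied to $A^0\subset\operatorname{int}Z(f_1)$ with center $0$. The triple is admissible, since $f_1$ is non-decreasing along rays from $0$.

Put $U_1=Q$. Choose positive numbers $\delta_j$ whose sum is less than $1/2$ and less than $\inf_{z\notin Q}f_1(z)$. In case (c), let the sum also be less than $\operatorname{vol}A^0-(1-\eta)\operatorname{vol}Q$. Let $V_1,V_2,\dots$ be a list in which every open ball with rational center and radius occurs infinitely often.

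*The inductive step.* Suppose that we have an admissible triple $(f_j,\Phi_j,p_j)$ and an open set $U_j\supset Z_j:=Z(f_j)$. If $V_j$ meets $\Phi_j(D)$, choose $q\in D$ and $\rho$ so that $\Phi_j(B(q,\rho))\subset V_j$. Otherwise choose any $q\in D$. Take $\rho$ so small that $\Phi_j(D_{2\rho})$ lies in $\operatorname{int}Z_j$ and within distance $\delta_j$ of $\Phi_j(D)$.

Apply lemma 2.1 with $U_j$, $\delta_j$ and $K=\lceil T(cw^s)\rceil$. As $w\to0$ we have
$$K\to\infty,\qquad Kw^b\to0. \tag{2.1}$$
For all small $w$ we now choose $\Theta$ so that
$$\nu(\Theta_{3w})\le\delta_j, \tag{2.2}$$
and we define the next coordinates. The constants $C$ below may depend on all earlier choices, including $\rho$, but not on $w$.

*Case (a).* Let $R$ be a random rotation, distributed by Haar measure conditioned on $|R-I|\le\rho/4$. Put $\Theta=R(\Sigma\cap D)$. A fixed unit vector lies in $\Theta_{3w}$ with probability at most $Cw^{n-k}$. The mean of $\nu(\Theta_{3w})$ is therefore at most $2CKw^{n-k}$, and by (2.1) some $R$ gives (2.2).

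The rigid motion $\Psi(x)=p^*+R(x-q)$ moves points of $D$ by at most $\rho$. Hence $\Psi(D)\subset A$. Put $\Phi_{j+1}=\Phi_j\circ\Psi$ and $p_{j+1}=q$.

*Case (b).* We also carry along a non-zero measure $\mu_j$ on $\Phi_j(D)$ with bounded density. We begin with Lebesgue measure on $\Phi_1(D)$.

A cubical grid of mesh $w/\sqrt n$ partitions $\Sigma$ into cells of diameter at most $w$. Retain each cell independently with probability $\pi=(w^{n-\gamma}/K)^{1/2}$. By (2.1),
$$K\pi\to0,\qquad w^{n-\gamma}/\pi\to0.$$
Let $\Theta$ be the closure of the union of the retained cells. Assign to a point $\Phi_j(x)$, $x\ne p^*$, the cell containing the direction of $x-p^*$. Let $\mu_{j+1}$ be $\pi^{-1}$ times the restriction of $\mu_j$ to the points whose cells are retained.

A unit vector is within $3w$ of only a bounded number of cells. The mean of $\nu(\Theta_{3w})$ is thus at most $CK\pi$, and (2.2) holds with probability tending to 1.

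If $x,x'\in D$ give the same cell, then $x'$ is within $3w$ of the line through $p^*$ and $x$. The integral of $|x-x'|^{-\gamma}\,dx'$ over this tube is finite because $1<\gamma<n$, and by scaling it equals $Cw^{n-\gamma}$. The part of the tube in $D$ has volume at most $Cw^{n-1}$. Different cells are independent, $\Phi_j$ is bi-Lipschitz on $D$, and $\mu_j$ has bounded density. Consequently
$$\mathbf E\,I_\gamma(\mu_{j+1})\le I_\gamma(\mu_j)+Cw^{n-\gamma}/\pi,$$
$$\mathbf E\,\mu_{j+1}(E^n)=\mu_j(E^n),\qquad \operatorname{Var}\mu_{j+1}(E^n)\le Cw^{n-1}/\pi.$$
Consider the inequalities
$$\mu_{j+1}(E^n)\ge(1-\delta_j)\mu_j(E^n),\qquad I_\gamma(\mu_{j+1})\le(1+\delta_j)I_\gamma(\mu_j). \tag{2.3}$$
The first fails with probability $o(1)$, by Chebyshev's inequality. The second fails with probability at most $(1+o(1))/(1+\delta_j)$, by Markov's inequality. For small $w$ we can therefore fix a choice of cells satisfying both (2.2) and (2.3). In particular $\Theta$ is non-empty.

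Apply lemma 2.2 to $A\subset\Phi_j^{-1}(\operatorname{int}Z(f^*))$, and put $\Phi_{j+1}=\Phi_j\circ\Psi$ and $p_{j+1}=0$. Then $\mu_{j+1}$ is carried by $\Phi_j(A)\subset\Phi_{j+1}(D)$.

*Case (c).* Let $\Theta$ consist of the unit vectors at distance at least $4w$ from all the points carrying $\nu$. Then $\nu(\Theta_{3w})=0$. The complement of $\Theta$ in $\Sigma$ has area at most $CKw^{n-1}$, which tends to zero. For small $w$ we therefore have $\operatorname{vol}\Phi_j(D\setminus A)\le\delta_j$. Define $\Phi_{j+1}$ and $p_{j+1}$ as in case (b). Then
$$\operatorname{vol}\Phi_{j+1}(D)\ge\operatorname{vol}\Phi_j(D)-\delta_j. \tag{2.4}$$

In every case, fix $w$ small enough that also $\varepsilon_j:=cw^s\le1/j$ and $K_j:=K\ge j$. Put $f_{j+1}=f^*$. Since $\Psi$ maps rays from $p_{j+1}$ to rays from $p^*$, the new triple is admissible by (ii). We also have $Z_{j+1}\subset Z_j$. Choose an open set $U_{j+1}\supset Z_{j+1}$ which lies in $U^*$, lies within $\delta_j$ of $Z_{j+1}$, and has compact closure in $U_j$.

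*Passage to the limit.* By (i), the $f_j$ converge with $s$ derivatives to a function $\varphi\ge0$. The choice of the $\delta_j$ ensures that $\varphi\in\mathcal F$. For each $j$, the difference $\varphi-f_j$ has compact support in $U_j$.

Clearly $\varphi=0$ on $\bigcap Z_j$. Any other point lies outside some $U_j$, so that $\varphi=f_j$ near it, and there $\varphi>0$ and $\varphi'\ne0$. Thus $X=\bigcap Z_j$, and $\varphi$ has no other stationary points. By (ii), $X$ lies within $\delta_j$ of $\Phi_j(D)$ for every $j$.

The event in (iii) at step $j$ has probability at least $1-2\delta_j$. On this event the runs on $f_{j+1}$ and on $\varphi$ coincide through time $K_j$. By the Borel-Cantelli lemma, almost surely these events occur for all large $j$. Since $K_j\to\infty$, no iterate then lies in $X$, and so $N(\varepsilon_j)\to\infty$. Also $N(\varepsilon_j)\le K_j$ for all large $j$.

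Now let $V$ be a rational ball meeting $X$. It meets $\Phi_j(D)$ for all large $j$, and it equals $V_j$ infinitely often. For all large $j$ with $V_j=V$, (iii) gives $y_{N(\varepsilon_j)}\in V$. Hence $X\subset\Lambda$ almost surely.

It remains to measure $X$. Recall that $\Phi_j(D)\subset Z_j$ and that the compact sets $Z_j$ decrease to $X$. In case (a), the sets $\Phi_j(D)$ are $k$-dimensional discs of radius $1/2$, and a subsequence converges to such a disc in $X$. In case (b), (2.3) bounds the energies of the $\mu_j$, and hence their masses, from above, and it bounds their masses from below. A weak limit is a non-zero measure on $X$, whose energy is finite by lower semi-continuity. In case (c), (2.4) gives $\operatorname{vol}X=\lim\operatorname{vol}Z_j\ge(1-\eta)\operatorname{vol}Q$. ∎

## 3. Methods with Few Accumulation Points

The methods of this section search a thin set $L$ in addition to descending. If $X$ meets $L$, they converge. The set $L$ is chosen so that $X$ can miss it only by being small.

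### 3.1 Descents and Probes

Let $P_x$ be the Taylor polynomial of $\varphi$ of degree $s-1$ at $x$. Then
$$|\varphi(z)-P_x(z)|\le|z-x|^s,\qquad|\varphi'(z)-P_x'(z)|\le|z-x|^{s-1}.$$

The following procedure is a variant of the Taylor model methods of [18]. Given $\varepsilon$, put $r=(\varepsilon/4)^{1/(s-1)}$. From $x$, move to a minimizer $x^+$ of $P_x(z)+\frac{\varepsilon}{2}|z-x|$ over $B(x,r)$. Repeat until a step is shorter than $r$, and return the end point of that step. We call this a *descent*.

Each step satisfies
$$\varphi(x^+)\le\varphi(x)-\tfrac{\varepsilon}{4}|x^+-x|.$$
At the last step $|P_x'(x^+)|\le\varepsilon/2$, and so $|\varphi'(x^+)|\le\varepsilon$. A descent that lowers $\varphi$ by $\Delta$ has length at most $4\Delta/\varepsilon$ and uses $O(1+\Delta\varepsilon^{-s/(s-1)})$ evaluations.

A *probe of level $l$* uses the tolerance $\tau=2^{-l}\varepsilon$, and is applied to a finite collection of compact sets of diameter at most $\tau^{1/s}$. Evaluate $\varphi$ at one point of each set, and minimize the resulting Taylor polynomial over that set. Let $x$ be the point giving the least of these minima. Start a descent at $x$, and abandon it if $\varphi$ falls below $\varphi(x)-2\tau$.

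**LEMMA 3.1:** If a probe is not abandoned, it returns a point $x'$ with
$$|\varphi'(x')|\le\varepsilon,\qquad\varphi(x')\le\varphi(x),\qquad|x'-x|\le8\cdot2^{-l}.$$
If one of the sets meets $X$, then $\varphi(x)\le\varphi^*+2\tau$ and the probe is not abandoned. The descent in a probe uses $O(1+2^{-l}\varepsilon^{-1/(s-1)})$ evaluations.

PROOF: Each polynomial is within $\tau$ of $\varphi$ on its set, which gives the second assertion. The others follow from the bounds for a descent with $\Delta\le2\tau$. ∎

### 3.2 Searching a Forest

A *forest of exponent $b>0$* is a finite or infinite sequence of rooted trees whose nodes are closed boxes in $\bar Q$, possibly of lower dimension. Each node has a non-empty finite ordered list of children, which are contained in it. A node of depth $l$ has diameter at most $2\sqrt n\,2^{-l}$, and has at most $2^n2^{bi}$ descendants $i$ levels below it. Each infinite branch shrinks to a point. Let $L$ be the set of these points.

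Fix a dense sequence in $Q$ beginning with $0$.

**Method A:** At stage $m=1,2,\dots$, put $\varepsilon=2^{-m}$ and proceed as follows.

(a) Evaluate the $m$-th point of the dense sequence. Let $a_m$ be the point of least value among the first $m$.

(b) Start at the first root that has not been discarded, if there is one. Pass repeatedly to the first child that has not been discarded, stopping at depth $m$ or when there is no such child.

(c) Test every node on this path. For a node of depth $l$, apply a probe of level $l$ to its descendants at the least depth $l'\ge l$ such that $2\sqrt n\,2^{-l'}\le\tau^{1/s}$. The node *passes* if the probe is not abandoned and its starting point satisfies $\varphi(x)\le\varphi(a_m)+2\tau$. Otherwise the node is discarded permanently.

(d) Output the point returned for the deepest node that passes. If none passes, output the result of a descent from $a_m$.

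The iterate $y_i$ is the most recent output, or $0$ before the first output.

**THEOREM 3.2:** Method A has cost $O(T_b)$. For every $\varphi\in\mathcal F$ its iterates are bounded and $\Lambda\subset X$. If $X$ meets $L$, the iterates converge.

PROOF: The probe at depth $l$ involves
$$O\big(1+2^{-lb(1-1/s)}\varepsilon^{-b/s}\big)$$
sets. Summing over $l\le m$ and using lemma 3.1, we see that stage $m$ uses $O(T_b(2^{-m}))$ evaluations. Its output has gradient of norm at most $2^{-m}$. Summation over the stages gives the cost.

Every output lies within distance 8 of $\bar Q$ and has value at most $\varphi(a_m)+2^{1-m}$. Since $\varphi(a_m)\to\varphi^*$, we have $\Lambda\subset X$.

Call a node *good* if some infinite branch through it shrinks to a point of $X$, and *bad* otherwise. By lemma 3.1, a good node passes every test. For a bad node, König's lemma gives a depth at which all its descendants miss $X$. On their union, $\varphi\ge\varphi^*+\xi$ for some $\xi>0$. The node therefore fails any test made at a sufficiently late stage, and so it is tested only finitely often.

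Suppose that $X$ meets $L$. Let $v_0$ be the first good root, and let $v_{l+1}$ be the first good child of $v_l$. Only finitely many roots or siblings precede each $v_l$, and all of them are bad. By induction on $l$, the path begins with $v_0,\dots,v_l$ at all sufficiently late stages. At such a stage the deepest passing node is $v_l$ or one of its descendants, so the output lies within $8\cdot2^{-l}$ of $v_l$. The outputs thus converge to the point $\bigcap v_l$. ∎

**PROOF OF THEOREM 1.2:**

(a) As roots take the countably many sections of $\bar Q$ obtained by giving rational values to $k$ of the coordinates. Form children by halving the $n-k$ remaining sides. This is a forest of exponent $n-k$, and $L$ is the union of its roots.

If $X$ meets $L$, then $\Lambda$ is a point. Otherwise every point of $\Lambda$ has at most $k-1$ rational coordinates. The set of all such points of $E^n$ has topological dimension $k-1$ [19, Chapters III and IV].

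(b) Put $b=n-\gamma$ and $e_l=\lfloor bl/n\rfloor$. Build a random tree with root $\bar Q$. If $e_l>e_{l-1}$, each node of depth $l-1$ has all its $2^n$ dyadic subcubes as children. Otherwise it has one of them, chosen uniformly and independently. A sequence of independent copies of this tree is a forest of exponent $b$.

If $X$ has zero $\gamma$-capacity, so does its subset $\Lambda$. Suppose instead that $X$ carries a probability measure $\mu$ of finite energy. By theorem 3.2, it suffices to show that $X$ almost surely meets $L$.

Consider one tree. A given dyadic cube of depth $l$ is a node with probability
$$\pi_l=2^{n(e_l-l)}\ge2^{-n-\gamma l}.$$
If two cubes of depth $m$ have their deepest common ancestor at depth $l$, both are nodes with probability at most $\pi_m^2/\pi_l$. Points of these cubes are at distance at most $2\sqrt n\,2^{-l}$.

Let $Y_m$ be $\pi_m^{-1}$ times the $\mu$-measure of the union of the nodes of depth $m$, the cubes being taken half-open. The preceding estimates give $\mathbf EY_m=1$ and $\mathbf EY_m^2\le CI_\gamma(\mu)$. By the Cauchy-Schwarz inequality, some node of depth $m$ meets $X$ with probability at least $1/(CI_\gamma(\mu))$. These events decrease with $m$. By König's lemma, with at least this probability some branch shrinks to a point of $X$. Among the independent copies, this almost surely happens at least once.

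(c) Apply method A to the full dyadic tree on $\bar Q$, for which $L=\bar Q$. Its iterates, which we now call $x_m$, converge to a point $x^*\in X$. The new method advances this auxiliary process by just one evaluation per stage.

At stage $m$, put $\varepsilon=2^{-m}$ and make a descent from $x_m$. For each $l\le m$, let $S_{l,m}$ be the set of points $z$ with $|z-x_m|_\infty\le2^{1-l}$ that have some coordinate in $2^{-l}\mathbb Z$. Divide $S_{l,m}$ into
$$O\big(1+2^{-l(n-1)(1-1/s)}\varepsilon^{-(n-1)/s}\big)$$
boxes of the required diameter, and apply a probe of level $l$. Of all the points returned at this stage, output one nearest to $x_m$. As in theorem 3.2, the cost is $O(T_{n-1})$.

Fix $l$. Choose a box $H$ with vertices in $2^{-l}\mathbb Z^n$ such that
$$x^*\in\operatorname{int}H,\qquad H\subset\{z:|z-x^*|_\infty\le2^{-l}\}.$$
For large $m$ we have $x_m\in H$ and $\partial H\subset S_{l,m}$. If $\partial H$ meets $X$, the probe of level $l$ then returns a point within $(2\sqrt n+8)2^{-l}$ of $x_m$.

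If $\partial H$ misses $X$, then $\varphi>\varphi^*+\xi$ within distance $\xi$ of $\partial H$, for some $\xi>0$. For large $m$ we have $\varphi(x_m)<\varphi^*+\xi$ and $r<\xi$, so the descent from $x_m$ cannot leave $H$.

In either case the output is eventually within $(2\sqrt n+8)2^{-l}$ of $x_m$. Since $l$ is arbitrary, the outputs converge to $x^*$. ∎

## 4. Applications to Mathematical Programming Algorithms

### 4.1 Descent Methods and Their Composites

Let $s=2$, and suppose that a method keeps $\varphi(y_i)$ non-increasing. Suppose also that, for some $\alpha>0$ and some integer $J$, every $J$ consecutive indices include an $i$ with
$$\varphi(y_i)-\varphi(y_{i+J})\ge\alpha|\varphi'(y_i)|^2.$$
Summation shows that the method has cost $O(\varepsilon^{-2})$. This covers the gradient method with a fixed step in $(0,2)$ or with backtracking. It also covers modifications of the kind studied in [2, section 4], in which only a fixed fraction of the decrease is obtained, or in which other descent steps of bounded cost are inserted.

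For $n\ge6$, every deterministic method of this family accumulates, for some $\varphi\in\mathcal F$, on 99 percent of the cube. Randomizing the inserted steps cannot prevent accumulation on a disc of dimension $n-5$.

In the same way, theorem 1.1(c) applies to the regularized Taylor methods of [18], whose cost is $O(\varepsilon^{-s/(s-1)})$, whenever $n>1+s^2/(s-1)$. For the cubically regularized Newton method ($s=3$) this again means $n\ge6$.

### 4.2 Reverse-Convex Programming

For $s=2$ and $\varphi\in\mathcal F$, consider the problem
$$\text{minimize } t-v\quad\text{subject to}\quad t\ge|z|^2,\qquad u(z,v):=|z|^2-\varphi(z)-v\ge0.$$
The function $u$ is convex. The problem thus has a linear objective, a fixed convex constraint, and one reverse-convex constraint in the sense of [2]. Every linearization has strictly feasible points, and the Kuhn-Tucker points correspond to the stationary points of $\varphi$.

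A local evaluation of $u$ is equivalent to a local evaluation of $\varphi$. Theorem 1.1 therefore applies to the $z$-components of any algorithm that learns $u$ by such evaluations. For example, Rosen's linearization method [20] here replaces $z$ by $z-\frac12\varphi'(z)$. For $n\ge6$ and a suitable $\varphi$, its $z$-components accumulate on a set of positive volume, and no deterministic method of the same cost avoids this on all such problems.

### 4.3 Limitations

Theorem 1.1 concerns finite smoothness and local information. An exact global line search, counted as a single operation, is outside the model. Theorem 1.2 counts evaluations only, and its methods are intended to show that the bounds are sharp, not to serve as practical algorithms. Finally, theorem 1.1 also applies to exponents $a<s/(s-1)$, but we do not know whether it is sharp in that range.

## APPENDIX

**PROOF OF LEMMA 2.1:** A bar over a function denotes composition with $\Phi$, and $\bar Z=\Phi^{-1}(Z(f))$. For a closed ball $B$, let $2B$ be the concentric ball of twice the radius. Constants may depend on the data of the lemma, but not on $w$, $K$ or $\Theta$. We take $w_0\le1$. We shall use the fact that a smooth convex function $g$ with $g(x_0)=0$ satisfies
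$$g'(x)(x-x_0)\ge g(x). \tag{A.1}$$

*Step 1. Tilting the flat set.* Choose a compact neighborhood $W\subset\Phi^{-1}(U)$ of $\bar Z$ on which the inequality in (3) holds. Choose a smooth $\zeta\ge0$ which equals 1 near $W$ and has compact support in $\Phi^{-1}(U)$.

Let $h$ be the distance to $D_{3\rho/2}$, mollified with radius $\rho/4$. Then $h\ge0$ is smooth and convex, vanishes near $D_\rho$, and is at least $\rho/4$ outside $D_{2\rho}$.

Fix a smooth convex function $\omega$ which vanishes on $(-\infty,0]$ and is positive elsewhere. For $B=B(x_0,t)$, put $g_B(x)=\omega(|x-x_0|^2-t^2)$. This function is convex, and its zero set is $B$.

Let $B_0=B(q,\rho/2)$ and $G_0=g_{B_0}+Mh$. By (A.1) applied to $h$ and $p$, we can choose $M>0$ so large that
$$G_0'(x)(x-p)\ge1\qquad\text{on }W\setminus D_{2\rho}. \tag{A.2}$$

*Step 2. Hiding the minimum.* Put $\lambda=c_1w^s$, where the constant $c_1$ will be fixed in step 4. For $i=1,\dots,K$ we construct balls $B_i$ with $2B_i\subset B_{i-1}$, and smooth functions $G_i\ge0$ with zero set $B_i$, such that
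$$G_i'(x)(x-x_0)>0\qquad\text{for }x\notin B_i,\ x_0\in B_i. \tag{A.3}$$
By (A.1), this holds for $i=0$. Define $\psi_i$ by $\bar\psi_i=\bar f+\lambda\zeta G_i$.

The ball $B_{i-1}$ contains arbitrarily many disjoint balls. We can therefore choose $B_i$ so that, when the method is applied to $\psi_{i-1}$, the probability that $y_i$ or $z_i$ lies in $\Phi(2B_i)$ is at most $\delta/K$. Take a smooth $\zeta_i\ge0$, supported in $2B_{i-1}$ and equal to 1 on an open set $O\supset B_{i-1}$. Put
$$G_i=G_{i-1}+\alpha_i\zeta_i\,g_{B_i},\qquad\alpha_i>0.$$

On $O$, (A.3) follows from (A.1) and the inequality $G_{i-1}'(x)(x-x_0)\ge0$. On the compact set $2B_{i-1}\setminus O$, the quantity $G_{i-1}'(x)(x-x_0)$ has a positive lower bound, uniformly in $x_0\in B_{i-1}$. Hence (A.3) holds there for small $\alpha_i$. Elsewhere nothing has changed. We also take $\alpha_i$ so small that $\|G_i-G_{i-1}\|\le2^{-i}$.

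Let $\mathcal E_i$ be the event that, in the run on $\psi_i$, the points $y_l,z_l$ lie outside $\Phi(2B_l)$ for every $l\le i$. The functions $\psi_{i-1}$ and $\psi_i$ agree outside the closed set $\Phi(2B_{i-1})$. On $\mathcal E_{i-1}$, the two runs therefore receive the same first $i-1$ answers and produce the same points through time $i$. Hence $\Pr(\mathcal E_i)\ge\Pr(\mathcal E_{i-1})-\delta/K$, and so $\Pr(\mathcal E_K)\ge1-\delta$.

Put $G=G_K$ and $\psi=\psi_K$, and let $p^*$ be the center of $B_K$. For $x\ne p^*$ write $\theta(x)=(x-p^*)/|x-p^*|$. On $\mathcal E_K$, the $2K$ points $\Phi^{-1}(y_i),\Phi^{-1}(z_i)$ of the run on $\psi$ lie outside $2B_K$. For a Borel set $S\subset\Sigma$, let $\nu(S)$ be the expected number of these points with $\theta(x)\in S$, the count being zero off $\mathcal E_K$. This measure has the stated mass and support properties.

*Step 3. A lower bound for the gradient.* Outside $2B_0=B(q,\rho)$ we have $G=G_0$. We claim that, for some $c_2>0$ and all small $\lambda$,
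$$|\psi'|>c_2\lambda\qquad\text{outside }\Phi(2B_0). \tag{A.4}$$
Outside $\Phi(W)$ this follows from (1), since $|\psi'-f'|=O(\lambda)$. On $W\setminus D_{2\rho}$, (3) and (A.2) give $\bar\psi'(x)(x-p)\ge\lambda$. Near each point of $D_{2\rho}\setminus2B_0$ we have $\bar\psi=\lambda G_0$, and $G_0'(x)(x-q)\ge G_0(x)$ is bounded away from zero on that set. Since $W$ is compact, the last two estimates transfer to $\psi$ with a constant factor. This proves (A.4).

*Step 4. Flattening along the rays.* Given $\Theta$, mollify the indicator function of $\Theta_{3w/2}$ with radius $w/2$. We obtain a smooth function $\chi_1$ with values in $[0,1]$, equal to 1 on $\Theta_w$ and to 0 outside $\Theta_{2w}$, with $|\chi_1^{(i)}|\le Cw^{-i}$ for $i\le s$. Fix a smooth non-increasing function $\chi_2$ with values in $[0,1]$, such that $\chi_2(0)=1$ and $\chi_2=0$ on $[\rho/4,\infty)$. For $x\ne p^*$ put
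$$\chi(x)=\chi_1(\theta(x))\,\chi_2(h(x)).$$
This function vanishes outside $D_{2\rho}$. It is non-increasing along rays from $p^*$, because $p^*$ minimizes the convex function $h$. Define $f^*$ by
$$\bar f^*=\bar\psi-\lambda G\chi.$$
It is smooth, since $G$ vanishes near $p^*$.

We have $\|G-G_0\|\le1$, and all derivatives of $G$ vanish at $p^*$. Taylor's theorem and the chain rule give, for $x\in D_{2\rho}\setminus\{p^*\}$ and $i\le s$,
$$|G^{(i)}(x)|\le C|x-p^*|^{s-i},\qquad|\chi^{(i)}(x)|\le C\,(w|x-p^*|)^{-i}.$$
By Leibniz's rule $\|G\chi\|\le Cw^{-s}$, and also $\|\zeta G\|\le C$. Composing with $\Phi^{-1}$ on a fixed compact set, we obtain
$$\|f^*-f\|\le C\lambda w^{-s}=Cc_1.$$
This constant $C$ does not depend on $\lambda$ or on the balls chosen in step 2. We may therefore fix $c_1$ in advance with $Cc_1\le\delta$, and then choose $w_0$ small enough for step 3. This proves (i).

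*Step 5. The remaining assertions.* Outside $D_{2\rho}$ we have $\bar f^*=\bar\psi>0$, and the gradient does not vanish, by (A.4). On $\operatorname{int}\bar Z\supset D_{2\rho}$ we have $\bar f^*=\lambda G(1-\chi)$. The zero set of $\bar f^*$ is thus $B_K\cup\{\chi=1\}\subset D_{2\rho}$. Moreover, for $x\ne p^*$ in $\operatorname{int}\bar Z$,
$$(\bar f^*)'(x)(x-p^*)\ge\lambda(1-\chi(x))\,G'(x)(x-p^*).$$
By (A.3), the right side is non-negative, and it is positive off the zero set. This proves (3). It also proves (1), since $f^*=f$ outside a compact set.

The point $p^*$ is interior to $B_K$, and $\chi=1$ near every other point of $A$. This completes the proof of (ii).

Finally, put $c=c_1c_2$ and
$$U^*=\Phi\big(\operatorname{int}2B_K\ \cup\ \{x\ne p^*:\operatorname{dist}(\theta(x),\Theta)<3w\}\big).$$
This is an open set containing $Z(f^*)$. With probability at least $1-\delta-\nu(\Theta_{3w})$, the event $\mathcal E_K$ occurs and none of the $2K$ directions lies in $\Theta_{3w}$. The first $K$ iterates and evaluation points of the run on $\psi$ then avoid $U^*$, and $f^*=\psi$ near each of them. The run on $f^*$ consequently produces the same points, and (iii) follows from (A.4). ∎
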